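\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\var}{var}

\title{Integration of linearized differential inclusions\\ and Lipschitz steering to convex targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
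We consider differential inclusions in $\R^n$ whose right-hand side has closed, possibly nonconvex values, is measurable in time and has an integrable Lipschitz modulus in the state. We prove that any finitely many solutions of the Clarke linearization are the derivatives of one family of trajectories. The family is parametrized by a neighbourhood of the origin in an orthant and is strictly differentiable at the origin in the uniform norm. We deduce an inverse function theorem for convex endpoint constraints. If a trajectory is normal for Clarke's Euler--Lagrange inclusion and the Weierstrass condition, in particular if its linearization is controllable, then trajectories reaching slightly shifted targets can be chosen to depend on the shift Lipschitz continuously in the uniform norm and continuously in $W^{1,1}$. Examples show that Lipschitz dependence in $W^{1,1}$ can be impossible, and that for a general closed target even continuous dependence can be impossible.
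\end{abstract}

\section{Introduction}

For a smooth control system, a controllable linearization gives more than local controllability. By the inverse function theorem, the trajectory that reaches a nearby target can be chosen as a Lipschitz function of that target. The aim of this paper is to prove the same for differential inclusions that are neither smooth nor convex.

Local controllability of an inclusion was derived from that of its linearization by Frankowska \cite{Fr}. Bivas, Krastanov and Ribarska \cite{BKR} showed that solutions of the Clarke linearization are Clarke tangent to the set of trajectories; see also \cite{EM}. Bivas and Minkov \cite{BM}, whose paper is our starting point, extended this to nonautonomous inclusions with a constrained initial state, and obtained controllability around a closed set together with an error bound. Controllability is also known under weaker, dual conditions involving limiting normals \cite{Cl05,Io}. All these results treat each target separately. An error bound alone does not yield even a continuous choice, as the map $\zeta\mapsto\zeta^2/|\zeta|$ of the complex plane shows.

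Continuous families of trajectories were constructed in \cite{Ce,CFRS,Br91,BC}. Variations can be realized by continuous families which are differentiable at one point \cite{CM}, as in the method of tents \cite{Bo}. This is enough for Brouwer's theorem, but not for a continuous inverse (Example~\ref{ex:diff}). Dontchev \cite{Do} obtained continuous and calm inverses for small Lipschitz perturbations of metrically regular maps with convex inverse images. We know of no earlier result that derives Lipschitz steering from the Clarke linearization of a general Lipschitz inclusion, even one with convex values.

Consider the inclusion
\begin{equation}\label{eq:DI}
\dot x(t)\in F(x(t),t)\quad\text{a.e. on }I=[0,T].
\end{equation}
Throughout, $F:\R^n\times I\rightrightarrows\R^n$ has nonempty closed values, $F(x,\cdot)$ is measurable, $F(\cdot,t)$ is $l(t)$-Lipschitz in the Hausdorff distance, and $L:=\int_I l<\infty$. We fix a solution $\bar x$. By $\widehat T_t$ and $N_t$ we denote the Clarke tangent and normal cones to $\gph F(\cdot,t)$ at $(\bar x(t),\dot{\bar x}(t))$.

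Our first result says that the linearized inclusion $(v,\dot v)\in\widehat T_t$ can be integrated. If $v_1,\dots,v_m$ solve it, then there are solutions $x_\theta$ of \eqref{eq:DI}, defined for small $\theta\in\R^m_+$, such that $x_0=\bar x$ and
\[
\Big\|x_\theta-x_{\theta'}-\sum_i(\theta_i-\theta_i')v_i\Big\|_\infty=o(|\theta-\theta'|)
\qquad\text{as }\theta,\theta'\to0 .
\]
Nothing is assumed about the domain of the linearized multifunction. The full statement, Theorem~\ref{thm:main}, also admits variations towards other velocities in $F(\bar x(t),t)$, and it is quantitative for approximate solutions of the linearized inclusion.

As an application, let $C\ni\bar x(0)$ and $M\ni\bar x(T)$ be closed convex sets, and assume the controllability condition of \cite{BM}:
\begin{equation}\tag{LC}\label{eq:LC}
\big\{v(T):\ (v,\dot v)\in\widehat T_t\text{ a.e.},\ v(0)\in\widehat T_C(\bar x(0))\big\}-\widehat T_M(\bar x(T))=\R^n .
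\end{equation}
We prove that for small $a\in\R^n$ there are solutions $x^a$ with $x^0=\bar x$ and
\[
x^a(0)\in C,\qquad x^a(T)\in M+a,\qquad \|x^a-x^{a'}\|_\infty\le \mathrm{const}\cdot|a-a'| .
\]
Theorem~\ref{thm:steer} gives this under a weaker normality condition and for more general endpoint constraints. The convexity of $M$ cannot simply be dropped, and the uniform norm cannot be replaced by the norm of $W^{1,1}$.

There are two obstacles. First, Clarke tangency is one-sided: it allows us to increase $\theta_i$, but not to decrease it. We overcome this by combining the lattice structure of the orthant with the finiteness theorem of Fefferman and Shvartsman \cite{FS}. Second, this only gives selections of the convex hull of $F$. To reach $F$ we switch rapidly between such selections and measure progress by a variance, an idea taken from Bressan and Crasta \cite{BC}. The Lipschitz constants blow up in that process. We therefore split the derivative of each selection into a continuous part, which averages out in time, and a remainder. The constant in the bound for the remainder increases only with the dimension of the velocity set, and not with the number of steps.

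Section~2 contains preliminaries and the one-sided selection lemma. Section~3 describes one step of the construction. Section~4 proves the integration theorem, and Section~5 applies it to controllability. The appendix contains the counterexamples.

\section{The Clarke tangent cone and one-sided Lipschitz maps}

Put $\rho_t(x,w)=\dist(w,F(x,t))$. Let $\rho_t^\circ$ be the Clarke directional derivative \cite{Cl83} of $\rho_t$ at $(\bar x(t),\dot{\bar x}(t))$.

\begin{lemma}\label{lem:rho}
The function $\rho^\circ_t$ is sublinear and measurable in $t$. It satisfies $0\le\rho_t^\circ(v,w)\le l(t)|v|+|w|$ and vanishes on $\widehat T_t$.
\end{lemma}

\begin{proof}
Only the last claim needs proof. Let $(v,w)\in\widehat T_t$, $(x,w')\to(\bar x(t),\dot{\bar x}(t))$ and $s\downarrow0$. If $w''\in F(x,t)$ is nearest to $w'$, then $(x,w'')$ tends to the reference point within the graph. Hence
\[
\rho_t(x+sv,w'+sw)-\rho_t(x,w')\le\rho_t(x+sv,w''+sw)=o(s).\qedhere
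\]
\end{proof}

\begin{theorem}[{\cite[Theorem 1.1]{FS}}]\label{thm:FS}
There is $\gamma=\gamma(n)\ge1$ with the following property. Let a multifunction on a metric space have nonempty compact convex values in $\R^n$. If its restriction to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then it has a $\gamma\lambda$-Lipschitz selection.
\end{theorem}

We set $\kappa_0=3^{2^n}$, $\kappa=\gamma\kappa_0$ and $c_\nu=3(\nu+1)\kappa$ for $\nu=0,\dots,n$.

\begin{lemma}\label{lem:order}
Let $(Z,d)$ be a metric space with a preorder $\preceq$ in which any two points $z,z'$ have a common lower bound within distance $d(z,z')$ of both. Let $B\subset Z$ be nonempty and compact, with $o\preceq z$ for all $o\in B$ and $z\in Z$. Let $H:Z\rightrightarrows\R^n$ have closed values, and let $\bar w$ be a $1$-Lipschitz selection of $H$ on $B$. Put
\[
H^*(z)=\{w\in H(z):\ |w-\bar w(o)|\le\kappa_0\,d(z,o)\text{ for all }o\in B\}.
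\]
Suppose that $\dist(w,H(z'))\le d(z,z')$ whenever $z\preceq z'$ and $w\in H^*(z)$. Then $H^*$ has a $\kappa_0$-Lipschitz selection on every set of at most $2^n$ points, and $\co H^*$ has a $\kappa$-Lipschitz selection on $Z$.
\end{lemma}

\begin{proof}
We show by induction on $k\le2^n$ that $\bar w$ extends to a $3^k$-Lipschitz selection of $H$ on $B\cup S$, for every $S\subset Z\setminus B$ with at most $k$ points. Such an extension takes values in $H^*$. The case $k=0$ is trivial.

Choose distinct points $z\in S$ and $z'\in S\cup B$ at the least possible distance $\delta$. If $z'\in B$, let $z''=z'$ and $S_0=\{z\}$. Otherwise let $z''$ be a common lower bound as in the statement, and let $S_0=\{z,z'\}$. By induction there is a $3^{k-1}$-Lipschitz extension $f'$ to $B\cup(S\setminus S_0)\cup\{z''\}$. Put $f=f'$ on $B\cup(S\setminus S_0)$. At each point of $S_0$, let $f$ be an element of $H$ within $\delta$ of $f'(z'')$.

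The values of $f$ on $S_0$ differ by at most $2\delta$. For $z_1\in S_0$ and $z_2\in B\cup(S\setminus S_0)$ we have $d(z_1,z_2)\ge\delta$, so
\[
|f(z_1)-f(z_2)|\le\delta+3^{k-1}\big(d(z_1,z_2)+\delta\big)\le3^kd(z_1,z_2).
\]
This completes the induction. The last claim follows from Theorem~\ref{thm:FS}.
\end{proof}

\section{Splitting results}

In this section time is only a parameter. We use the $\ell^1$-norm for $\theta\in\R^m$, and $|y|=\max\{|\xi|,|\theta|\}$ for $y=(\xi,\theta)\in\R^n\times\R^m$. The following data are fixed.

\begin{itemize}
\item The set $Y=\{(\xi,\theta):|\xi|\le1,\ \theta\in\R^m_+,\ |\theta|\le\sigma\}$, where $0<\sigma\le1$, and a compact set $\T\subset\R$ with a metric $\tau(t,t')\ge|t-t'|$ inducing its usual topology. We put $Z=Y\times\T$ and $Z^0=\{0\}\times\T$. We write $z=(y,t)$, and $z\preceq z'$ means $\theta\le\theta'$ componentwise.
\item A number $\ell>0$ and a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$. For $b>0$ they define
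\[
N_b(y)=\ell|\xi|+\omega(b)|\theta|,\qquad d_b(z,z')=N_b(y-y')+\tau(t,t').
\]
The metrics $d_b$ are equivalent, and ``Lipschitz on $Z$'' refers to any of them.
\item A multifunction $H:Z\rightrightarrows\R^n$ with nonempty closed values such that $\dist(w,H(z))$ is continuous, and $1$-Lipschitz selections $\bar w_0=0,\bar w_1,\dots,\bar w_J$ of $H(0,\cdot)$ on $(\T,\tau)$.
\item Linear functions $\alpha_1,\dots,\alpha_J$ of $\theta$. They and $\alpha_0:=1-\sum_{p\ge1}\alpha_p$ are nonnegative on $Y$.
\item A number $R>\max_{p,t}|\bar w_p(t)|+\kappa_0(\ell+\omega(1))$.
\end{itemize}
We assume that, for $z\preceq z'$ and $w\in H(z)$ with $|w|\le R$,
\begin{equation}\label{eq:step}
\dist(w,H(z'))\le d_b(z,z')\qquad\text{if }b=1,\text{ or if }|y|,|y'|,|w|<b .
\end{equation}
The point $(\xi,\min\{\theta,\theta'\},t)$ is a common lower bound of $z$ and $z'$ as required in Lemma~\ref{lem:order}, for every $d_b$. Put $G(z)=\{w\in H(z):|w|<R\}$. By \eqref{eq:step} these sets are nonempty.

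\begin{lemma}\label{lem:local}
Let $w_0\in G(z_0)$, $b>\max\{|y_0|,|w_0|\}$ and $\eta>0$. There is a neighbourhood $O$ of $z_0$ such that, on every subset of $O$ with at most $2^n$ points, $G$ has a selection which stays within $\eta$ of $w_0$ and is $\kappa_0$-Lipschitz for $d_b$. Moreover, $\co G$ has a Lipschitz selection on $O$ which stays within $\eta$ of $w_0$.
\end{lemma}

\begin{proof}
Decrease the positive coordinates of $\theta_0$ slightly, to obtain a point $o$ with $d_b(o,z_0)<\eps$. The set $O=\{z\succeq o:d_b(z,o)\le\eps\}$ is a neighbourhood of $z_0$ in $Z$, and it contains the above lower bound of any two of its points. Let $\bar w(o)\in H(o)$ be nearest to $w_0$. As $\eps\to0$, the sets $H^*(z)$, $z\in O$, formed with $B=\{o\}$ shrink uniformly to $w_0$. So for small $\eps$, Lemma~\ref{lem:order} applies by \eqref{eq:step}.
\end{proof}

Let $E(z)$ be the linear space parallel to $\aff G(z)$, and let $\nu(z)=\dim E(z)$. Let $P_z$ and $Q_z$ be the orthogonal projections onto $E(z)$ and $E(z)^\perp$, and put $\|q\|_z=\max\{|P_zq|,|Q_zq|\}$. By Lemma~\ref{lem:local}, $G$ is lower semicontinuous. Hence $\nu$ is lower semicontinuous, and $P_z$ is continuous on each level set of $\nu$.

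A \emph{full representation} of $w$ at $z$ is a finite convex combination $w=\sum\beta_jw_j$ in which all $\beta_j>0$ and the points $w_j\in G(z)$ span $\aff G(z)$. Let $\Omega(z)$ be the set of pairs $(w,s)$ such that $s>\sum\beta_j|w_j|^2$ for some full representation of $w$. This set is convex and open in $\aff G(z)\times\R$. Therefore
\begin{equation}\label{eq:ri}
\mu\,\Omega(z)+(1-\mu)\overline{\Omega(z)}\subset\Omega(z)\qquad(0<\mu\le1).
\end{equation}
Its closure contains all $(w,s)$ with $w\in G(z)$ and $s\ge|w|^2$.

Let $g$ be a Lipschitz map into $\R^n$ and $W$ a continuous map into the $n\times(n+m)$ matrices, both defined near $z$. We denote by $\A_{g,W}(z)$ the set of all limits $(e,q)$ of
\[
\left(\frac{y_k'-y_k}{|y_k'-y_k|},\ \frac{g(y'_k,t_k)-g(y_k,t_k)-W(z)(y_k'-y_k)}{|y_k'-y_k|}\right),
\]
where $(y_k,t_k)\ne(y_k',t_k)$ tend to $z$ in $Z$. We write $e=(e_\xi,e_\theta)$. The multifunction $\A_{g,W}$ is locally bounded and has closed graph.

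We shall use the following product rule, which is obtained by passing to subsequences. Let finitely many Lipschitz functions $\mu_i$ have sum $1$ and continuous gradients $\nabla\mu_i$ in $y$. Put $g'=\sum\mu_ih_i$ and $W'=W+\sum h_i\otimes\nabla\mu_i$. Then every $(e,q)\in\A_{g',W'}(z)$ satisfies
\begin{equation}\label{eq:product}
q=\sum\mu_i(z)q_i\quad\text{for some }q_i\text{ with }(e,q_i)\in\A_{h_i,W}(z).
\end{equation}

\begin{definition}
A \emph{subsolution} is a quadruple $(g,r,b,W)$ of continuous maps on $Z$, with $g$ Lipschitz and $r,b$ real, such that on $Z^0$
\begin{equation}\label{eq:pin}
g=0,\qquad r=b=0,\qquad W(0,t)e=\sum_{p\ge1}\alpha_p(e_\theta)\bar w_p(t),
\end{equation}
and at every $z\notin Z^0$:
\begin{itemize}
\item[(S1)] $(g(z),r(z))\in\Omega(z)$;
\item[(S2)] the range of $W(z)$ lies in $E(z)$, and $b(z)\ge\max\{|y|,|g(z)|\}$;
\item[(S3)] $\|q\|_z<c_{\nu(z)}N_{b(z)}(e)$ for all $(e,q)\in\A_{g,W}(z)$.
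\end{itemize}
Its \emph{defect} is $D=r-|g|^2$.
\end{definition}

Off $Z^0$, the defect exceeds the variance of a full representation of $g$. Thus $D>0$ there, and on all of $Z$
\begin{equation}\label{eq:defect}
|g|\le R,\qquad \dist(g,H)\le\sqrt D .
\end{equation}

\begin{lemma}\label{lem:start}
There is a subsolution with $\|W\|\le2R\sum_{p\ge1}\|\alpha_p\|$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:order} with $B=Z^0$. For $p\ge1$ it gives a selection $g^p$ of $\co G$ on $Z$ which extends $\bar w_p$ and is $\kappa$-Lipschitz for $d_1$. Put $s_1=1$ and $s_i=1/(2i(1+R))$ for $i\ge2$. With $\bar w=0$ the lemma gives, on $\{|y|\le s_i\}$, a map $g_i^0$ which is $\kappa$-Lipschitz for $d_{1/i}$ and satisfies
\[
g^0_i(z)\in\co\{w\in G(z):|w|\le R|y|\}.
\]

Choose a decreasing sequence $0<\varsigma_i<s_{i+1}$. Let $(\lambda_i)$ be the partition of unity on $(0,1]$ which is affine in $\log s$ between consecutive $\varsigma_i$, with $\lambda_i(\varsigma_i)=1$ and with $\lambda_1=1$ on $[\varsigma_1,1]$. If $\varsigma_i$ decreases fast enough, then $Rs\sum|\lambda_i'(s)|$ is at most $\min\{\ell,\omega(1)\}$ and tends to $0$ with $s$. Define $g^0=\sum\lambda_i(|y|)g_i^0$, and $g^0=0$ on $Z^0$. This map is Lipschitz. For $z\notin Z^0$ and $(e,q)\in\A_{g^0,0}(z)$ we have
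\begin{equation}\label{eq:start}
|q|\le2\kappa\big(\ell|e_\xi|+\psi(|y|)|e_\theta|\big),\quad\text{where }\psi\le\omega(1),\ \ \limsup_{s\to0}\psi(s)\le\omega(0).
\end{equation}
Put
\[
\tilde g=\sum_{p\ge0}\alpha_pg^p,\qquad \tilde r=R^2(|y|^2+1-\alpha_0),\qquad W=\sum_{p\ge1}(g^p-g^0)\otimes\nabla\alpha_p .
\]
Then $(\tilde g,\tilde r)\in\overline\Omega$, and $W$ has the required norm, range and values on $Z^0$. Since $\alpha_0\to1$ as $y\to0$, the rule \eqref{eq:product} shows that $\A_{\tilde g,W}$ also satisfies \eqref{eq:start}, with another $\psi$. As $\omega$ is strictly increasing, there is a continuous function $b_0$ with $b_0(0)=0$, $b_0(s)\ge s$ and $\omega(b_0(s))\ge\psi(s)$ for $s>0$.

It remains to move into $\Omega$. Glue the local selections of Lemma~\ref{lem:local} to $\tilde g$ by Lipschitz cut-offs. Since $\gph G$ is a separable metric space, countably many of the resulting Lipschitz selections $h_i$ of $\co G$ satisfy $G(z)\subset\overline{\{h_i(z):i\ge1\}}$ for all $z$. Let $h$ be their convex combination with positive weights, decreasing fast enough for $h$ to be Lipschitz. A linear functional which attains its maximum over $\overline{\co}\,G(z)$ at $h(z)$ is constant on $G(z)$. So $h(z)$ lies in the relative interior of $\co G(z)$, and $(h,R^2)\in\Omega$.

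With $\mu=\eps|y|^2$ define
\[
(g,r)=(1-\mu)(\tilde g,\tilde r)+\mu(h,R^2),\qquad b=b_0(|y|)+|g| .
\]
Then \eqref{eq:pin} and (S2) hold, and (S1) follows from \eqref{eq:ri}. The local Lipschitz constant of $g-\tilde g$ in $y$ is $O(\eps|y|)$. By concavity, $N_b(e)\ge\min\{\ell,\omega(1)|y|\}$ when $|e|=1$. So for small $\eps$ we get $|q|<3\kappa N_b(e)$ on $\A_{g,W}$, which implies (S3).
\end{proof}

The next lemma moves a subsolution locally to another value, without changing the constants in (S3).

\begin{lemma}\label{lem:move}
Let $(g,r,b,W)$ be a subsolution and $z_0\notin Z^0$. Let $w=\sum\beta_jw_j$ be a full representation at $z_0$, and let
\[
s>\sum\beta_j|w_j|^2,\qquad b^*>\sum\beta_j\max\{b(z_0),|w_j|\}.
\]
Then there is a Lipschitz map $h$ on a neighbourhood of $z_0$ such that $h(z_0)=w$, the map $P_{z_0}(h-g)$ is constant, and $(h,s,b^*,W)$ satisfies \textup{(S1)--(S3)} on this neighbourhood, with $\overline\Omega$ in place of $\Omega$.
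\end{lemma}

\begin{proof}
Write $P=P_{z_0}$, $Q=Q_{z_0}$ and $\nu=\nu(z_0)$. Put $\pi(z)=P(g(z)-g(z_0)+w)$, and consider the compact convex sets
\[
\mathcal K(z)=\{Qw':\ (w',s)\in\overline{\Omega(z)},\ Pw'=\pi(z)\}.
\]
Choose $b_j>\max\{b(z_0),|w_j|\}$ with $\sum\beta_jb_j<b^*$. Let $\eta>0$, and let $S$ be a set of at most $2^n$ points in a sufficiently small neighbourhood of $z_0$. Lemma~\ref{lem:local} gives selections $f_j$ of $G$ on $S$ which are $\kappa_0$-Lipschitz for $d_{b_j}$ and satisfy $|f_j-w_j|\le\eta$.

The linear map $\beta'\mapsto(\sum\beta_j',\sum\beta_j'Pw_j)$ is onto $\R\times E(z_0)$. By the implicit function theorem, the equations
\[
\sum\beta_j(z)=1,\qquad\sum\beta_j(z)Pf_j(z)=\pi(z)
\]
have a solution close to $(\beta_j)$, given by a fixed smooth function of $(f_j(z))_j$ and $\pi(z)$. Thus the functions $\beta_j(\cdot)$ are Lipschitz on $S$, with a constant independent of $S$ and $\eta$. If $\eta$ and the neighbourhood are small, then also
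\[
\beta_j(z)>0,\qquad\sum\beta_j(z)|f_j(z)|^2<s,\qquad\sum\beta_j(z)b_j<b^* .
\]
Since $Qw_j=Qw$ for all $j$, the map
\[
z\mapsto Q\sum\beta_j(z)f_j(z)=Qw+\sum\beta_j(z)Q(f_j(z)-w_j)
\]
is a selection of $\mathcal K$ on $S$. By concavity of $\omega$ we have $\sum\beta_j(z)d_{b_j}\le d_{b^*}$. So the Lipschitz constant of this selection for $d_{b^*}$ is at most $\kappa_0+O(\eta)$. Fix $\eta$ so that this is at most $2\kappa_0$.

By Theorem~\ref{thm:FS}, near $z_0$ the multifunction $\mathcal K$ has a selection $f$ which is $2\kappa$-Lipschitz for $d_{b^*}$. Put $h=\pi+f$. Then $(h,s)\in\overline\Omega$ and $P(h-g)$ is constant. Also $h(z_0)=w$, because $P$ is injective on $\aff G(z_0)$. Condition (S2) holds near $z_0$, since $b^*>\max\{|y_0|,|w|\}$.

Let $(e,q)\in\A_{h,W}(z_0)$. Condition (S3) for $g$ gives the first of the inequalities
\[
|Pq|<c_\nu N_{b^*}(e),\qquad|Qq|<3\kappa N_{b^*}(e).
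\]
The second follows from $Qh=f$ and $QW(z_0)=0$. By the closed graph property, both hold with a uniform margin on $\A_{h,W}(z)$ for all $z$ near $z_0$. For such $z$ we have $\nu(z)\ge\nu$. If $\nu(z)=\nu$, then $P_z$ is close to $P$, and (S3) follows since $3\kappa\le c_\nu$. If $\nu(z)>\nu$, then
\[
\|q\|_z\le|q|<(c_\nu+3\kappa)N_{b^*}(e)\le c_{\nu(z)}N_{b^*}(e).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:split}
There is $c=c(n,m)\in(0,1)$ with the following property. For every subsolution $(g,r,b,W)$ and every $\eps>0$ there is a random subsolution $(g',r',b',W')$, with finitely many outcomes, such that everywhere on $Z$
\begin{equation}\label{eq:split}
\|\E W'-W\|\le\eps,\qquad\E\big(|g'-g|+|b'-b|\big)\le2\sqrt D,
\end{equation}
and $\E D'\le(1-c)D+\eps$.
\end{prop}

\begin{proof}
\emph{Step 1: near one point.} Let $z_0\notin Z^0$. Take a full representation $g(z_0)=\sum\beta_jw_j$ with $\sum\beta_j|w_j|^2<r(z_0)$. For each $j$ apply Lemma~\ref{lem:move} to
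\[
w=\tfrac12w_j+\tfrac12\sum_i\beta_iw_i,\quad s=\tfrac12\big(r(z_0)+|w_j|^2\big),\quad b^*=b(z_0)+\sqrt{D(z_0)}+|w_j-g(z_0)| .
\]
Choose the $j$-th resulting triple $(h,s,b^*)$ with probability $\beta_j$. At $z_0$ we have
\[
r-\E s=\tfrac12\Big(r-\sum\beta_j|w_j|^2\Big),\qquad\E|h-g|^2=\tfrac14\Big(\sum\beta_j|w_j|^2-|g|^2\Big),
\]
and $\sum\beta_j|w_j-g|\le\sqrt D$. Hence, on an open neighbourhood $O$ of $z_0$ disjoint from $Z^0$,
\begin{equation}\label{eq:near}
\E s<r,\quad r-\E s+\E|h-g|^2>\tfrac15D,\quad\E\big(|h-g|+|b^*-b|\big)<3\sqrt D .
\end{equation}
The Lipschitz map $\Delta=\E h-g$ satisfies $P_{z_0}\Delta=0$ and $\Delta(z)\in E(z)$. If $z$ is near $z_0$ and $\nu(z)=\nu(z_0)$, then $P_{z_0}$ is injective on $E(z)$. So, after shrinking $O$, the map $\Delta$ vanishes on $O\cap\{\nu=\nu(z_0)\}$.

\emph{Step 2: near a compact set $S\subset Z\setminus Z^0$ on which $\nu$ is constant.} Cover $S$ by the neighbourhoods of its points given by Step~1. Take a smooth partition of unity of $\R^{n+m+1}$ associated with a fine cubical grid, with at most $2^{n+m+1}$ nonzero terms at each point. Keep those of its functions $\lambda_i$ whose supports meet $S$. If the grid is fine enough, each set $Z\cap\operatorname{supp}\lambda_i$ lies in one neighbourhood $O_i$ of the cover. Let $(h_i,s_i,b_i^*)$ be independent copies of the corresponding random triples, and let $\Delta_i=\E h_i-g$.

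We need cut-offs adapted to $\Delta_i$. Extend $|\Delta_i|$ to a nonnegative Lipschitz function $f$ on $\R^{n+m}\times\T$, and let $L'>0$ be a Lipschitz constant of $f$ in $y$. For small $\eta>0$, let $\varphi$ equal $1$ on $[0,\eta^2]$, equal $0$ on $[\eta,\infty)$, and be affine in the logarithm in between. Let $\chi_i$ be the mollification of $\varphi\circ f$ in $y$ at radius $\eta^2/(2L')$. Then $0\le\chi_i\le1$, $\chi_i=1$ on $S\cap O_i$, and on $O_i$
\begin{equation}\label{eq:log}
|\Delta_i|\chi_i\le2\eta,\qquad|\Delta_i|\,\|\nabla\chi_i\|\le2L'/|\log\eta| .
\end{equation}
Put $\mu_i=\frac12\lambda_i\chi_i$ and
\begin{align*}
(g',r',b')&=(g,r,b)+\sum_i\mu_i\,(h_i-g,\ s_i-r,\ b_i^*-b),\\
W'&=W+\sum_i(h_i-g)\otimes\nabla\mu_i .
\end{align*}
Every outcome is a subsolution. Indeed, nothing changes on $Z^0$. Condition (S1) follows from \eqref{eq:ri}, since $\sum\mu_i\le\frac12$. Condition (S2) follows from $h_i-g\in E$ and convexity of the norm. Condition (S3) follows from \eqref{eq:product} and concavity of $\omega$.

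The second estimate in \eqref{eq:split} follows from \eqref{eq:near}. By \eqref{eq:log}, both $\E g'-g=\sum\mu_i\Delta_i$ and $\E W'-W=\sum\Delta_i\otimes\nabla\mu_i$ tend to $0$ uniformly as $\eta\to0$. Since $\E r'\le r$, a small $\eta$ gives the first estimate in \eqref{eq:split}, as well as
\[
\E D'\le r-|\E g'|^2\le D+\eps/2\quad\text{on }Z .
\]
On $S$ we have $\E h_i=g$ whenever $\mu_i\ne0$. Also $\sum\mu_i=\frac12$ there, so $\sum\mu_i^2\ge2^{-n-m-3}$. By independence and \eqref{eq:near},
\[
\E D'=D-\sum\mu_i(r-\E s_i)-\sum\mu_i^2\,\E|h_i-g|^2<(1-c')D\quad\text{on }S,
\]
where $c'=2^{-n-m-6}$. By continuity, $\E D'<(1-c')D$ on an open set containing $S$.

\emph{Step 3: all dimensions.} For $j=0,\dots,n$ in turn, apply Step~2 to the compact set
\[
S_j=\{D\ge\eps/2,\ \nu\le j\}\setminus(O^0\cup\dots\cup O^{j-1}),
\]
where $O^i\supset S_i$ are the open sets already obtained. By induction, $\nu=j$ on $S_j$. Choose one of these $n+1$ random subsolutions with equal probabilities. Then \eqref{eq:split} holds. Where $D\ge\eps/2$ we get $\E D'\le(1-c)D+\eps$ with $c=c'/(n+1)$. Elsewhere $\E D'\le\eps$.
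\end{proof}

\section{Main results}

Let $\mathcal U\subset L^1(I,\R^n)$ be the convex cone generated by the functions $w-\dot{\bar x}$, where $w$ is an integrable selection of $F(\bar x(\cdot),\cdot)$.

\begin{theorem}\label{thm:main}
There is a constant $K=K(n,L,T)$ with the following property. Let $v_1,\dots,v_m\in W^{1,1}(I,\R^n)$ and $u_1,\dots,u_m\in\mathcal U$, and put
\[
\delta(t)=\max_i\rho_t^\circ\big(v_i(t),\dot v_i(t)-u_i(t)\big).
\]
Then there are solutions $x_\theta$ of \eqref{eq:DI}, defined for $\theta$ in a neighbourhood of $0$ in $\R^m_+$, such that:
\begin{enumerate}
\item $x_0=\bar x$ and $x_\theta(0)=\bar x(0)+\sum\theta_iv_i(0)$;
\item the map $\theta\mapsto x_\theta$ is Lipschitz in the uniform norm and continuous in $W^{1,1}$;
\item $\displaystyle\limsup_{\theta,\theta'\to0,\ \theta\ne\theta'}\frac{\|x_\theta-x_{\theta'}-\sum(\theta_i-\theta_i')v_i\|_\infty}{|\theta-\theta'|}\le K\int_I\delta(t)\,dt$.
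\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to the setting of Section 3.} Let $V$ and $U$ be the matrices with columns $v_i$ and $u_i$. For $y=(\xi,\theta)$ put
\[
H(y,t)=F(\bar x(t)+V(t)\theta+\xi,t)-\dot{\bar x}(t)-(\dot V(t)-U(t))\theta .
\]
The arc $\bar x+V\theta+\xi(\cdot)$ solves \eqref{eq:DI} if and only if
\begin{equation}\label{eq:shifted}
\dot\xi(t)+U(t)\theta\in H(\xi(t),\theta,t)\quad\text{a.e.}
\end{equation}
By the definition of $\mathcal U$, we have $U(t)\theta=\sum_{p=1}^J\alpha_p(\theta)\bar w_p(t)$. Here $\bar w_p$ are integrable selections of $H(0,\cdot)$, and $\alpha_p$ are linear functions with nonnegative coefficients. Choose $\sigma\in(0,1]$ so that $\sum\alpha_p\le1$ on $Y$.

Let $\varrho(y,w,t)=\dist(w,H(y,t))$, and let $\mathbf e_i$ be the coordinate vector of $\theta_i$. For $b>0$ define
\[
\omega_t(b)=\sup\Big\{\frac{\varrho(y+s\mathbf e_i,w,t)-\varrho(y,w,t)}s:\ i\le m,\ |y|,|w|<b,\ 0<s<b\Big\}.
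\]
A countable supremum suffices, so this function is measurable in $t$. By the definition of $\rho^\circ_t$ we have $\omega_t(0+)\le\delta(t)$. Both $\omega_t$ and $\delta$ are bounded by the integrable function $\Lambda=\max_i(l|v_i|+|\dot v_i-u_i|)$.

By the theorems of Scorza Dragoni, Lusin and Egorov, almost all of $I$ is the union of countably many disjoint compact sets $\T_j$ of positive measure, on each of which:
\begin{itemize}
\item $\varrho$ and the $\bar w_p$ are continuous, and $0,\bar w_p(t)\in H(0,t)$;
\item $l$, $\Lambda$ and $\max_p|\bar w_p|$ have oscillation at most $1$, and $\sup\delta\le2\inf\delta$;
\item $\omega_t(b)\to\omega_t(0+)$ uniformly as $b\to0$.
\end{itemize}
Put $\ell_j=1+\sup_{\T_j}l$. Taking a least concave majorant and adding $b/(1+b)$, we find a continuous, concave, strictly increasing function $\omega_j$ with $\omega_j\ge\omega_t$ for $t\in\T_j$ and
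\[
\omega_j(0)=\sup_{\T_j}\delta,\qquad\omega_j(1)\ge\sup_{\T_j}\Lambda,\qquad\omega_j\le1+\sup_{\T_j}\Lambda .
\]
Put $R_j=1+\max_{p,\,t\in\T_j}|\bar w_p(t)|+\kappa_0(\ell_j+\omega_j(1))$. The function $R(t)$ equal to $R_j$ on $\T_j$ is integrable. On $\T_j$ use the metric
\[
\tau_j(t,t')=|t-t'|+\max_p|\bar w_p(t)-\bar w_p(t')|+\max_{y\in Y,\ |w|\le R_j}|\varrho(y,w,t)-\varrho(y,w,t')| .
\]
To check \eqref{eq:step}, follow the change of $\varrho$ as we increase the coordinates of $\theta$ one at a time, then change $\xi$, and then change $t$. Thus Section~3 applies to each $Y\times\T_j$.

\emph{Step 2: rapid switching.} Let $\mathcal Y$ be the set of absolutely continuous curves $y(t)=(\xi(t),\theta)$ in $Y$ with constant $\theta$ and $|\dot\xi|\le R(t)+\|U(t)\|$. It is compact in the uniform norm.

We construct maps $(g_k,r_k,b_k,W_k)$ of $(y,t)$, with defects $D_k$. At stage $k$, each $\T_j$ is divided into finitely many measurable cells, and on each cell these maps coincide with one subsolution on $Y\times\T_j$. For $y\in\mathcal Y$ let $\Phi_k^y$ be the fundamental matrix, with $\Phi^y_k(0)=\mathrm{Id}$, of the linear system
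\begin{equation}\label{eq:linear}
\dot e_\xi=W_k(y(t),t)e-U(t)e_\theta,\qquad\dot e_\theta=0 .
\end{equation}
At stage $0$ we use Lemma~\ref{lem:start} on each $\T_j$. By that lemma and (S3), both $\|W_0\|$ and the Lipschitz constant of $g_0(\cdot,t)$ have integrable bounds. The same will hold at each stage, with bounds depending on $k$, because only finitely many cells are changed at a time.

We claim that stage $k+1$ can be chosen so that, for all $y\in\mathcal Y$ and $j\le k$,
\begin{align}
\|\Phi^y_{k+1}-\Phi^y_k\|_\infty&\le2^{-k},\label{eq:a}\\
\int_{\T_j}D_{k+1}&\le(1-c)\int_{\T_j}D_k+2^{-k},\label{eq:b}\\
\int_{\T_j}\big(|g_{k+1}-g_k|+|b_{k+1}-b_k|\big)&\le2\int_{\T_j}\sqrt{D_k}+2^{-k}.\label{eq:c}
\end{align}
Here and below the integrands are evaluated at $(y(t),t)$.

Apply Proposition~\ref{prop:split} to the subsolution of each cell in $\T_1,\dots,\T_k$, with $\eps T\le2^{-k-1}$. By Gronwall's inequality we may also take $\eps$ so small that replacing $W_k$ by $\E W'$ changes $\Phi_k^y$ by at most $2^{-k-1}$. For each of these cells, divide $[0,1)$ into intervals whose lengths are the probabilities of the outcomes. At time $t$ in the cell, use the outcome whose interval contains the fractional part of $ht$, where $h$ is large.

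As $h\to\infty$, the indicators of the outcomes converge weakly$^*$ on the cell to their probabilities. The convergence is uniform on compact subsets of $L^1$. If $\psi$ is continuous on $Y\times\T_j$, the functions $\mathbf 1_{[0,s]}\psi(y(\cdot),\cdot)$ with $y\in\mathcal Y$ and $s\in I$ form such a subset. This gives \eqref{eq:b} and \eqref{eq:c} for large $h$. It also shows that the primitive of $W_{k+1}-\E W'$ along $y$ tends to $0$, uniformly in time and in $y\in\mathcal Y$. The coefficients have an integrable bound independent of $h$, so integration by parts and Gronwall's inequality give \eqref{eq:a} for large $h$. The claim is proved.

By \eqref{eq:b}, $\sup_y\int_{\T_j}D_k$ decays geometrically in $k$ for each $j$. By \eqref{eq:c}, the continuous maps $y\mapsto g_k(y(\cdot),\cdot)$ and $y\mapsto b_k(y(\cdot),\cdot)$ from $\mathcal Y$ to $L^1(\T_j)$ converge uniformly. In view of \eqref{eq:defect}, the former converge uniformly in $L^1(I)$ to a continuous map $\mathcal G$, and
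\begin{equation}\label{eq:G}
\mathcal G(y)(t)\in H(y(t),t)\quad\text{a.e., for every }y\in\mathcal Y .
\end{equation}

\emph{Step 3: a Lipschitz estimate independent of $k$.} By \eqref{eq:pin}, along the curve $y=0$ we have $\Phi_k^0=\mathrm{Id}$ and $b_k=0$. The uniform convergence in Step~2 therefore shows that
\[
\sup_k\|\Phi_k^y-\mathrm{Id}\|_\infty\to0\quad\text{and}\quad\sup_k\int_{\T_j}b_k\to0\qquad\text{as }y\to0\text{ in }\mathcal Y .
\]
Recall that $\omega_j(0)\le2\delta$ and $\omega_j\le\Lambda+2$ on $\T_j$. Fix $\eps\in(0,\frac13]$. By Jensen's inequality and dominated convergence, there is $\eta\in(0,1)$ such that $\|y\|_\infty<\eta$ implies, for all $k$,
\begin{equation}\label{eq:small}
\|\Phi_k^y-\mathrm{Id}\|_\infty\le\eps,\qquad\sum_j\int_{\T_j}\omega_j(b_k)\le2\int_I\delta+\eps .
\end{equation}

Let $\Pi$ be the projection of $\R^n$ onto the closed unit ball, and let $\xi_{k,\theta}$ solve
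\[
\dot\xi=g_k(\Pi\xi,\theta,t)-U(t)\theta,\qquad\xi(0)=0 .
\]
Then $\xi_{k,0}=0$, and $\theta\mapsto\xi_{k,\theta}$ is Lipschitz with a constant that may depend on $k$. Fix $k$ and $\theta\ne0$ such that $y=(\xi_{k,\theta},\theta)$ satisfies $\|y\|_\infty<\eta$. For $\theta'$ near $\theta$ put $e=(\xi_{k,\theta'},\theta')-y$. This curve solves \eqref{eq:linear} with the additional term
\[
q(t)=g_k(y(t)+e(t),t)-g_k(y(t),t)-W_k(y(t),t)e(t)
\]
in the first equation. For each $t\in\T_j$, condition (S3) gives
\[
|q(t)|\le2c_n\big(\ell_j|e_\xi(t)|+\omega_j(b_k)|\theta'-\theta|\big)
\]
once $\theta'$ is close enough to $\theta$. By dominated convergence, this inequality holds on all of $I$ up to an error of $L^1$-norm $o(|\theta'-\theta|)$.

By \eqref{eq:small} we have $\|\Phi^y_k(t)\Phi^y_k(s)^{-1}\|\le2$. Variation of constants gives $|e_\xi(t)|\le\eps|\theta'-\theta|+2\int_0^t|q|$. Since $\ell_j\le l+2$ on $\T_j$, Gronwall's inequality yields
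\[
\limsup_{\theta'\to\theta}\frac{\|\xi_{k,\theta'}-\xi_{k,\theta}\|_\infty}{|\theta'-\theta|}\le K_\eps:=\exp\big(4c_n(L+2T)\big)\Big(\eps+4c_n\eps+8c_n\int_I\delta\Big).
\]
Put $\sigma_\eps=\min\{\sigma,\eta/(2+2K_\eps)\}$ and let $|\theta|\le\sigma_\eps$. Move along the segment from $0$ to $\theta$. As long as the solution has norm less than $\eta$, the last estimate bounds this norm by $\eta/2$. By continuity the bound holds on the whole segment. Hence $\theta\mapsto\xi_{k,\theta}$ is $K_\eps$-Lipschitz on $\{\theta\in\R^m_+:|\theta|\le\sigma_\eps\}$, for every $k$.

\emph{Step 4: passage to the limit.} By the Arzel\`a--Ascoli theorem, a subsequence of $\xi_{k,\theta}(t)$ converges to some $\xi_\theta(t)$, uniformly in $t\in I$ and $|\theta|\le\sigma_{1/3}$. By Step~2,
\[
\dot\xi_\theta=\mathcal G(\xi_\theta,\theta)-U\theta .
\]
So $\theta\mapsto\xi_\theta$ is continuous in $W^{1,1}$, and \eqref{eq:shifted} holds by \eqref{eq:G}. The solutions $x_\theta=\bar x+V\theta+\xi_\theta$ have properties 1 and 2. Letting $\eps\to0$ in Step~3 gives property 3 with $K=8c_n\exp(4c_n(L+2T))$.
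\end{proof}

With Lemma~\ref{lem:rho} we obtain the result announced in the introduction.

\begin{corollary}
If $(v_i,\dot v_i-u_i)\in\widehat T_t$ a.e. for each $i$, then the family in Theorem~\ref{thm:main} is strictly differentiable at $0$ relative to $\R^m_+$ in the uniform norm, with derivative $\theta\mapsto\sum\theta_iv_i$.
\end{corollary}

\section{Application to local controllability}

Let $C\subset\R^n$ and $M\subset\R^k$ be closed convex sets, and let $\phi:\R^{2n}\to\R^k$ be of class $C^1$. Suppose that $\bar x(0)\in C$ and $\bar m:=\phi(\bar x(0),\bar x(T))\in M$. Put $A=\phi'(\bar x(0),\bar x(T))$.

\begin{definition}
The trajectory $\bar x$ is \emph{normal} if there is no pair consisting of a nonzero $\lambda\in N_M(\bar m)$ and an arc $p\in W^{1,1}(I,\R^n)$ such that
\begin{gather}
(\dot p(t),p(t))\in N_t\quad\text{a.e.},\label{eq:EL}\\
\langle p(t),w-\dot{\bar x}(t)\rangle\le0\quad\text{for all }w\in F(\bar x(t),t),\text{ a.e.},\label{eq:W}\\
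(p(0),-p(T))\in A^*\lambda+N_C(\bar x(0))\times\{0\}.\label{eq:Tr}
\end{gather}
\end{definition}

Let $C_0$ and $M_0$ be the convex cones, not necessarily closed, generated by $C-\bar x(0)$ and $M-\bar m$. Normality implies an approximate form of linear controllability.

\begin{lemma}\label{lem:dual}
Let $\bar x$ be normal. For all $a\in\R^k$ and $\eps>0$ there are $v\in W^{1,1}$ with $v(0)\in C_0$, $u\in\mathcal U$ and $m_0\in M_0$ such that
\[
\int_I\rho_t^\circ(v,\dot v-u)\,dt+|A(v(0),v(T))-m_0-a|\le\eps .
\]
\end{lemma}

\begin{proof}
Let $\psi(a)$ be the infimum of the left-hand side. The function $\psi$ is sublinear, and $0\le\psi(a)\le|a|$. Suppose that $\psi\not\equiv0$. Then there is $\lambda\ne0$ with $-\langle\lambda,a\rangle\le\psi(a)$ for all $a$. Since $\psi$ vanishes on $-M_0$, we have $\lambda\in N_M(\bar m)$.

By Lemma~\ref{lem:rho}, the functional $\mathcal J(f_1,f_2)=\int_I\rho_t^\circ(f_1,f_2)\,dt$ is sublinear and continuous on $L^1((1+l)\,dt)\times L^1(dt)$. For all $v$ and $u$ as in the statement,
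\[
\mathcal J(v,\dot v-u)+\langle\lambda,A(v(0),v(T))\rangle\ge0 .
\]
Therefore
\[
\mathcal J'(f)=\inf_{v,u}\big\{\mathcal J\big(f+(v,\dot v-u)\big)+\langle\lambda,A(v(0),v(T))\rangle\big\}
\]
is sublinear and satisfies $-\mathcal J(-f)\le\mathcal J'(f)\le\mathcal J(f)$. By the Hahn--Banach theorem it has a linear minorant. This minorant is continuous, so it is represented by a pair $(p',p)\in L^1\times L^\infty$.

As the minorant lies below $\mathcal J$, the linear function $(p'(t),p(t))$ lies below $\rho_t^\circ$ for a.e.\ $t$. Hence it belongs to $N_t$, by Lemma~\ref{lem:rho}. Evaluating the minorant at $-(v,\dot v-u)$ gives
\[
\int_I\big(\langle p',v\rangle+\langle p,\dot v-u\rangle\big)\,dt+\langle\lambda,A(v(0),v(T))\rangle\ge0 .
\]
Taking $u=0$ and $v(0)=v(T)=0$ shows that $p$ is absolutely continuous with $\dot p=p'$. So \eqref{eq:EL} holds. Taking $u=0$ and a general $v$ gives \eqref{eq:Tr}. Taking $v=0$ gives $\int\langle p,u\rangle\le0$ on $\mathcal U$, and \eqref{eq:W} follows by measurable selection. This contradicts normality.
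\end{proof}

\begin{theorem}\label{thm:steer}
Let $C$ and $M$ be closed and convex, let $\phi$ be of class $C^1$, and let $\bar x$ be normal. Then there are solutions $x^a$ of \eqref{eq:DI}, defined for $a$ in a neighbourhood of $0\in\R^k$, such that
\[
x^0=\bar x,\qquad x^a(0)\in C,\qquad\phi(x^a(0),x^a(T))\in M+a .
\]
The map $a\mapsto x^a$ is Lipschitz in the uniform norm and continuous in $W^{1,1}$.
\end{theorem}

\begin{proof}
Choose $\eps>0$ with $\sqrt k\,(1+2kK\|A\|)\,\eps<\frac12$. Let $a_1,\dots,a_{2k}$ be the standard basis of $\R^k$ followed by its negatives. Let $(v_i,u_i,m_i)$ be given by Lemma~\ref{lem:dual} for $a_i$ and $\eps$. Apply Theorem~\ref{thm:main} to these $v_i$ and $u_i$; here $\int\delta\le2k\eps$. Put
\[
\Psi(\theta)=\phi(x_\theta(0),x_\theta(T))-\bar m-\sum\theta_im_i .
\]
Then $\Psi(0)=0$. Since $\phi$ is $C^1$, the map $\Psi(\theta)-\sum\theta_ia_i$ has Lipschitz modulus at most $(1+2kK\|A\|)\eps$ at $0$.

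For $w\in\R^k$ let $\theta(w)=(w^+,w^-)$ consist of its positive and negative parts. This map is $\sqrt k$-Lipschitz, and $\sum\theta_i(w)a_i=w$. So $w\mapsto\Psi(\theta(w))-w$ is $\frac12$-Lipschitz near $0$. By the contraction principle, for small $a$ the equation $\Psi(\theta(w))=a$ has a solution $w(a)$ which is $2$-Lipschitz in $a$ and vanishes at $0$.

Put $x^a=x_{\theta(w(a))}$. By convexity, for small $\theta\ge0$ we have $\bar x(0)+\sum\theta_iv_i(0)\in C$ and $\bar m+\sum\theta_im_i\in M$. This gives both constraints.
\end{proof}

\begin{corollary}
Let $C\ni\bar x(0)$ and $M\ni\bar x(T)$ be closed convex subsets of $\R^n$, and let \eqref{eq:LC} hold. Then the conclusion of Theorem~\ref{thm:steer} holds with $\phi(x_0,x_1)=x_1$.
\end{corollary}

\begin{proof}
Let $\lambda\in N_M(\bar x(T))$ and $p$ satisfy \eqref{eq:EL} and \eqref{eq:Tr}. Then $\lambda=-p(T)$ and $p(0)\in N_C(\bar x(0))$. For $v$ as in \eqref{eq:LC}, the function $\langle p,v\rangle$ is nonincreasing and is nonpositive at $0$. Thus $\langle\lambda,\cdot\rangle$ is nonnegative on the left-hand side of \eqref{eq:LC}. Hence $\lambda=0$, and $\bar x$ is normal.
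\end{proof}

Normality is strictly weaker than \eqref{eq:LC}. For example, let $F\equiv\{-1,0,1\}$ and $C=M=\{0\}$. Then $\bar x=0$ is normal, while \eqref{eq:LC} fails.

\appendix
\section{Counterexamples}

The first example shows that a general closed target cannot be allowed. A related obstruction for Clarke cones appears in \cite{Br07}.

\begin{example}
In $\mathbb C^2=\R^4$ let $F\equiv\{0\}\times\mathbb C$, $C=\{0\}$, $\bar x=0$ and
\[
M=\{(\zeta,\pm|\zeta|^2e^{i\arg\zeta/2}):\zeta\in\mathbb C\}.
\]
Since $\widehat T_M(0)\supset\mathbb C\times\{0\}$, condition \eqref{eq:LC} holds. A continuous choice of $x^a$ for $a=(-\zeta,0)$ would give a continuous branch of $e^{i\arg\zeta/2}$ on a small circle, which is impossible.
\end{example}

The second shows that the Clarke linearization cannot be replaced by the ordinary derivative along $\bar x$.

\begin{example}\label{ex:diff}
Let $\dot x_1=0$ and $\dot x_2=h(x_1)$ on $[0,1]$, where $h(s)=s+2s^2\sin(1/s)$. Let $C=M=\R\times\{0\}$ and $\bar x=0$. Since $h'(0)=1$, the classical linearization is controllable around $M$. A continuous family $x^a$ with $x^0=\bar x$ would give a continuous right inverse of $h$ fixing $0$. Then $h$ would be injective near $0$. But $h'$ changes sign in every neighbourhood of $0$.
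\end{example}

Finally, the Lipschitz estimate fails in $W^{1,1}$, whose norm is equivalent to the one used in \cite{BM}. The construction borrows from Nash \cite{Na} the idea of perturbing in normal directions, so that Lipschitz constants add in squares.

\begin{prop}
There is a compact-valued $F$ on $\R^6\times[0,2]$, $1$-Lipschitz in the state, such that $\bar x=0$ satisfies \eqref{eq:LC} with $C=M=\{0\}$, but no family of solutions with $x^a(2)=a$ is Lipschitz in $W^{1,1}$ on a neighbourhood of $a=0$.
\end{prop}

\begin{proof}
Call $\Gamma:\R^2\rightrightarrows\R^4$ \emph{simple} if it is Lipschitz, has nonempty finite values, equals $\{0\}$ outside $[0,1]^2$, and near almost every point is a finite union of disjoint $C^1$ graphs. Put
\[
\var\Gamma=\liminf_{N\to\infty}\ \min_u\ \frac1N\sum|\Delta u| .
\]
Here $u$ runs over the selections of $\Gamma$ on the grid $[0,1]^2\cap N^{-1}\mathbb Z^2$, and we sum the increments $\Delta u$ along all edges of the grid.

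We claim that, if $\Gamma$ is simple, $\Lip\Gamma\le1$ and $0<\alpha<1$, then there is a simple $\Gamma'$ with
\begin{equation}\label{eq:gain}
(\Lip\Gamma')^2\le(\Lip\Gamma)^2+2\alpha^2,\qquad\var\Gamma'\ge\var\Gamma+\alpha/200 .
\end{equation}
Identify $\R^2$ with $\mathbb C$, and consider the $1$-Lipschitz multifunction
\[
\Sigma(\zeta)=\big\{\pm(\min\{|\zeta|,1-|\zeta|\})^+\,e^{i\arg\zeta/2}\big\}.
\]
Let $\eps\in(0,1)$. By Vitali's theorem, there are finitely many disjoint closed discs in $(0,1)^2$, of total area at least $\frac12$, with the following property. On a disc with centre $\zeta_0$ and radius $r$, the multifunction $\Gamma$ consists of $C^1$ maps $f_j$ with $\|f_j'-f_j'(\zeta_0)\|\le\eps$, whose ranges are at mutual distances at least $2r/\eps$. Let $\iota_j:\R^2\to\R^4$ be a linear isometry onto a plane orthogonal to the range of $f_j'(\zeta_0)$. Put $\Gamma'=\Gamma$ outside the discs, and on each disc put
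\[
\Gamma'(\zeta)=\big\{f_j(\zeta)+\iota_js:\ s\in\alpha r\,\Sigma((\zeta-\zeta_0)/r),\ j\text{ arbitrary}\big\}.
\]
Then $\Gamma'$ is simple and $(\Lip\Gamma')^2\le(\Lip\Gamma)^2+\alpha^2+2\eps$.

A grid selection $u'=f_j+\iota_js$ of $\Gamma'$ determines a grid selection $u=f_j$ of $\Gamma$, with $u=u'$ outside the discs. Consider an edge with both ends in one disc. If $j$ changes along it, then
\[
|\Delta u'|\ge|\Delta u|-r\ge(1-\eps)|\Delta u|+r .
\]
If $j$ does not change, then
\[
|\Delta u'|\ge|\Delta u|-\eps/N\quad\text{and}\quad|\Delta u'|\ge|\Delta u|+|\Delta s|-2/N .
\]
On the remaining edges $\Delta u'=\Delta u$, except for $O(N)$ edges on which the two differ by at most $2/N$.

For large $N$, the annulus $r/4\le|\zeta-\zeta_0|\le3r/4$ contains at least $rN/5$ disjoint grid cycles around $\zeta_0$. Each cycle has an edge along which $j$ changes or $s$ changes branch. In the latter case $|\Delta s|\ge\alpha r/2-1/N$. So each cycle contributes an extra $\alpha r/3$ to the sum. As $\sum r^2\ge1/(2\pi)$, we get
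\[
\var\Gamma'\ge(1-\eps)\var\Gamma-2\eps+\alpha/(30\pi).
\]
A small $\eps$ gives \eqref{eq:gain}.

Start from $\Gamma\equiv\{0\}$ and apply \eqref{eq:gain} $k^4$ times with $\alpha=1/(2k^3)$. This gives a simple $\Gamma_k$ with $\Lip\Gamma_k\le1/k$ and $\var\Gamma_k\ge k/400$. Place homothetic copies of the graphs of the $\Gamma_k$ over disjoint closed squares which converge to the origin and do not contain it. With the value $\{0\}$ elsewhere, we obtain a $1$-Lipschitz multifunction $\Gamma$ whose Lipschitz modulus at $0$ is zero.

Write $x=(\zeta,x')\in\R^2\times\R^4$. Let $F(x,t)$ be the closed unit ball for $t<1$, and let $F(x,t)=\{0\}\times\Gamma(\zeta)$ for $t\ge1$. Then $\widehat T_t$ is the whole space for $t<1$ and contains $\R^6\times\{0\}$ for $t\ge1$. So \eqref{eq:LC} holds.

Suppose that $a\mapsto\dot x^a$ is $\lambda$-Lipschitz in $L^1$ near $0$. For $a=(\zeta,0)$, the last four components of $\dot x^a(t)$ lie in $\Gamma(\zeta)$ for a.e.\ $t\in[1,2]$. Integrating the corresponding grid sums over $[1,2]$ gives $\var\Gamma_k\le2\lambda$ for all large $k$. This is a contradiction.
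\end{proof}

\begin{thebibliography}{99}

\bibitem{BKR} M. Bivas, M. Krastanov, N. Ribarska, Linearization of differential inclusions, Serdica Math. J. 49 (2023), 187--204.

\bibitem{BM} M. Bivas, M. Minkov, Linearization and local controllability of nonautonomous differential inclusions, arXiv:2611.19997 (2026).

\bibitem{Bo} V. G. Boltyanskii, The method of tents in the theory of extremal problems, Russian Math. Surveys 30:3 (1975), 1--54.

\bibitem{Br91} A. Bressan, Selections of Lipschitz multifunctions generating a continuous flow, Differential Integral Equations 4 (1991), 483--490.

\bibitem{Br07} A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, SIAM J. Control Optim. 45 (2007), 2054--2064.

\bibitem{BC} A. Bressan, G. Crasta, Extremal selections of multifunctions generating a continuous flow, Ann. Polon. Math. 60 (1994), 101--117.

\bibitem{Ce} A. Cellina, On the set of solutions to Lipschitzian differential inclusions, Differential Integral Equations 1 (1988), 495--500.

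\bibitem{CM} A. Cernea, \c S. Miric\u a, Derived cones to reachable sets of differential inclusions, Mathematica (Cluj) 40 (1998).

\bibitem{Cl83} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

\bibitem{Cl05} F. H. Clarke, Necessary conditions in dynamic optimization, Mem. Amer. Math. Soc. 173 (2005), no. 816.

\bibitem{CFRS} R. M. Colombo, A. Fryszkowski, T. Rze\.zuchowski, V. Staicu, Continuous selections of solution sets of Lipschitzean differential inclusions, Funkcial. Ekvac. 34 (1991), 321--330.

\bibitem{Do} A. L. Dontchev, An inverse function theorem for metrically regular mappings, arXiv:math/0209222 (2002).

\bibitem{EM} P. Evgeniev, M. Minkov, The Clarke tangent cone to decomposable sets in Lebesgue spaces, arXiv:2607.03195 (2026).

\bibitem{FS} C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018), 1641--1705.

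\bibitem{Fr} H. Frankowska, Local controllability and infinitesimal generators of semigroups of set-valued maps, SIAM J. Control Optim. 25 (1987), 412--432.

\bibitem{Io} A. D. Ioffe, Euler--Lagrange and Hamiltonian formalisms in dynamic optimization, Trans. Amer. Math. Soc. 349 (1997), 2871--2900.

\bibitem{Na} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954), 383--396.

\end{thebibliography}
\end{document}
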